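# Minimax estimation for current status data on a grid: A sharp lower bound and a random matrix law for least favorable priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ subjects are each inspected once, at one of $K$ equally spaced times. Tang, Banerjee and Kosorok showed that on sparse grids the nonparametric maximum likelihood estimator (NPMLE) of a smooth, strictly increasing event time distribution reduces to the sample proportions. We determine how far any estimator can improve on this, under squared error summed over the subjects and conditionally on the inspection times. Assume that $K\to\infty$, that $\varepsilon=(K^3/n)^{1/2}\to0$, and that the counts follow a continuous positive design density. We find the exact second-order term of the minimax risk over all distribution functions; for a uniform design the risk is $(K/4)\{1-2\varepsilon+o(\varepsilon)\}$. We also find the largest saving that can be guaranteed near a fixed smooth distribution. The NPMLE obtains a vanishing fraction of either saving, while explicit estimators that push neighboring proportions apart obtain a fraction arbitrarily close to one. Our main result describes every sequence of priors that is least favorable to second order. The rescaled values of the distribution function follow a deterministic profile, which is the semicircle law in the global problem with a uniform design. Around a randomly chosen interior grid point, the increments converge in law to the gaps of the sine process of random matrix theory, whatever the design density. For balanced designs we also give a closed-form lower bound valid for all $n$ and $K$.

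## 1. Introduction

In a current status study, each subject is examined once, and the record shows only whether an event has happened by then. When the examination times have a density, the NPMLE of the event time distribution $F$ converges at rate $n^{1/3}$ to Chernoff's law [Groeneboom and Wellner (1992)]. Many studies instead follow a schedule, with a batch of subjects examined at each of $K$ times. The data are then $K$ binomial counts with ordered success probabilities.

Tang, Banerjee and Kosorok (2012), henceforth TBK, studied grids of spacing $cn^{-\gamma}$. They found a Gaussian limit for $\gamma<1/3$, Chernoff's limit for $\gamma>1/3$, and a family of intermediate laws at $\gamma=1/3$ that becomes Gaussian as $c\to\infty$. Their Proposition 3.4 explains the Gaussian regime: the sample proportions are already in order with probability tending to one, so the NPMLE leaves them alone.

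These results describe one estimator. They leave open how much the ordering is worth to the best estimator. Kim, Fay and Proschan (2021) have since given confidence intervals that are valid for any inspection scheme. The risk of isotonic regression, and its minimax optimality, are understood up to constant factors; see Zhang (2002), Chatterjee, Guntuboyina and Sen (2015), the survey of Guntuboyina and Sen (2018), and Shang (2026). On a sparse grid the whole effect of the ordering is a factor tending to one, which such bounds cannot detect. The second-order minimax theory of Levit (1980) and Bickel (1981) is precise enough, and Korányi and MacGibbon (2002) applied it to ordered normal means. Those results, however, are for a fixed number of parameters.

We obtain the second-order risk throughout the range $K\to\infty$, $K=o(n^{1/3})$, that is, up to the boundary found by TBK. The lower bounds are matched by explicit estimators. In contrast to the NPMLE, which pools proportions that are out of order, these estimators separate proportions that are close together.

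We then identify the distributions that make further improvement impossible. Take any sequence of least favorable priors for a uniform design. We show that the $K$ numbers $F(1/K),\dots,F(1)$ behave under these priors like the eigenvalues of a large matrix from the Gaussian unitary ensemble (GUE): after rescaling they fill out a semicircle, and their gaps have the law of the sine process. For other design densities the profile changes, but the gap law does not. Nothing is assumed about the priors beyond their Bayes risk.

Section 2 sets up the problem, and Section 3 states the lower bounds and the limit theorem. Section 4 constructs the estimators. Section 5 discusses what remains open. The Appendix contains the proofs.

## 2. Formulation of the problem

Let $t_i=i/K$, and suppose that $N_i$ subjects are inspected at $t_i$, $1\le i\le K$, with $\sum_iN_i=n$. We condition on these ancillary counts. Writing $F_i=F(t_i)$, we observe independent variables $Z_i\sim\mathrm{Binomial}(N_i,F_i)$, with parameter in
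$$\Theta=\{F\in\mathbb R^K:0\le F_1\le\dots\le F_K\le1\}.$$
The NPMLE $\hat F$ is the isotonic regression of the proportions $\bar Z_i=Z_i/N_i$ with weights $N_i$. The risk of an estimator $T$ is
$$R(T,F)=E_F\sum_{i=1}^KN_i(T_i-F_i)^2 .$$
With $w(y)=y(1-y)$, we have $R(\hat F,F)\le R(\bar Z,F)=\sum_iw(F_i)\le K/4$. Put
$$N=n/K,\qquad \varepsilon=K/\sqrt N=(K^3/n)^{1/2}.$$
In terms of the surrogate scale $\hat c=n^{1/3}/K$ used by TBK, $\varepsilon=\hat c^{-3/2}$.

We consider two problems, each given by a parameter set $\mathcal U$ and a benchmark $B$.

* In the *global problem*, $\mathcal U=\Theta$ and $B(F)=K/4$.
* In the *local problem*, $\mathcal U=\{F\in\Theta:\max_i|F_i-F_0(t_i)|\le r_n\}$ and $B(F)=R(\bar Z,F)$.

The saving guaranteed by $T$, and the best such saving, are
$$S(T)=\inf_{F\in\mathcal U}\{B(F)-R(T,F)\},\qquad S^*=\sup_TS(T).$$
In the global problem, $K/4-S^*$ is the ordinary minimax risk. The asymptotic results use the following assumptions, together called (A).

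**(A1)** $K\to\infty$ and $\varepsilon\to0$.

**(A2)** $\max_i|N_i/N-g(t_i)|\to0$ for a continuous positive density $g$ on $[0,1]$.

**(A3)** In the local problem, $F_0$ is a distribution function with a continuous positive derivative $f_0$ on $[0,1]$, and $r_n\to0$, $Kr_n\to\infty$.

If $0<\gamma<1/3$ and the inspection times are drawn from the discretization of $g$, as in TBK, then (A1) holds, and (A2) holds almost surely by Bernstein's inequality.

For a prior $Q$ on $\mathcal U$, let $\bar S(Q)=\sup_T\int\{B(F)-R(T,F)\}\,dQ$. Always $\bar S(Q)\ge S^*$. We call a sequence $Q_n$ *least favorable to second order* if $\bar S(Q_n)/S^*\to1$. The sample space is finite and $\mathcal U$ is compact, so the minimax theorem provides priors with $\bar S(Q_n)=S^*$. Our results apply to these in particular.

Two objects appear in the limits. The first is a profile. Let $p$ be the positive solution of
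$$-p''=\Big(\frac{4\pi^2}{3gp}\Big)^{1/3}\ \text{ on }(0,1),\qquad p(0)=p(1)=0. \tag{2.1}$$
To see that it exists and is unique, consider the map
$$p\mapsto\int_0^1(s\wedge t-st)\{4\pi^2/(3g(s)p(s))\}^{1/3}\,ds .$$
It preserves the class of continuous functions lying between two positive multiples of $t(1-t)$. It contracts the complete metric $\sup|\log(p/\tilde p)|$ on this class by the factor $1/3$. Any positive solution of (2.1) is concave, hence is a fixed point in this class.

Now set
$$\begin{aligned}
&\theta=\sqrt\varepsilon/2, &&h=-p' &&\text{in the global problem},\\
&\theta=1, &&h=F_0-\tfrac12 &&\text{in the local problem}.
\end{aligned}$$
In both cases $h$ is continuous on $[0,1]$, and $h'$ is continuous, positive and integrable on $(0,1)$. When $g\equiv1$, the global profile $h$ is the quantile function of the semicircle density $\sigma(x)=(2\pi)^{-1}\sqrt{4-x^2}$. Indeed, for this quantile function, $p=(4\pi^2/3)\sigma(h)^3$ satisfies $p'=-h$ and solves (2.1). In this case $\int h^2=1$.

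The second object is the *sine process*, the limit of the GUE eigenvalues in the bulk of the spectrum. Let $\Pi$ be the projection of $L^2(\mathbb R)$ onto frequencies in $[-\pi,\pi]$, whose kernel is $\sin\pi(x-y)/\{\pi(x-y)\}$. The sine process $\xi$ is the stationary point process of unit intensity with
$$E\prod_j(1-\lambda_j)^{\xi(A_j)}=\det(I-\sqrt\lambda\,\Pi\sqrt\lambda),\qquad\lambda=\sum_j\lambda_j1_{A_j}, \tag{2.2}$$
for finitely many disjoint bounded intervals $A_j$ and $\lambda_j\in[0,1]$ [Soshnikov (2000)]. By the *sine gap law* we mean the law of its doubly infinite sequence of gaps as seen from a typical point, that is, under the Palm distribution. The law of one gap is Gaudin's distribution.

## 3. Lower bounds and asymptotic results

### 3.1. A bound for every grid

We begin with a statement that involves no limits.

**Theorem 3.1.** *If $N_1=\dots=N_K=N$, then for all $K\ge1$ and $N\ge1$,*
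$$\inf_T\sup_{F\in\Theta}R(T,F)\ \ge\ \frac{n}{4\big(K+\sqrt{N+K^2-1}\big)^2}\ \ge\ \frac K4\big(\varepsilon+\sqrt{1+\varepsilon^2}\big)^{-2}.$$

**Remark 3.2.** For $K=1$ the first bound is the exact minimax risk of Hodges and Lehmann (1950). At $\gamma=1/3$ the theorem gives an explicit bound for every $c$, with $\varepsilon=c^{-3/2}$. The next theorem shows that its expansion $(K/4)(1-2\varepsilon+\cdots)$ is sharp.

### 3.2. The optimal saving on sparse grids

**Theorem 3.3.** *Assume (A).*

(i) *In the global problem,*
$$\inf_T\sup_{F\in\Theta}R(T,F)=\frac K4\Big\{1-2\varepsilon\int_0^1h^2+o(\varepsilon)\Big\}.$$

(ii) *In the local problem,*
$$S^*=\{1+o(1)\}\,K\varepsilon^2\,\frac{4\pi^2}{3}\int_0^1\frac{F_0^2(1-F_0)^2}{g\,f_0^2}.$$

The NPMLE falls short of both savings by an order of magnitude.

**Proposition 3.4.** *Under (A), there is a constant $C$ such that, for large $n$,*
$$\sup_{F\in\Theta}R(\hat F,F)\ge\frac K4\{1-C\varepsilon^2\log(1/\varepsilon)\},\qquad R(\bar Z,F_0)-R(\hat F,F_0)\le CKe^{-1/(C\varepsilon^2)}.$$
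*Hence $S(\hat F)/S^*\to0$ in both problems.*

**Remark 3.5.** Since $\varepsilon$ may tend to zero arbitrarily slowly, a diagonal argument carries Theorem 3.3 over to $\gamma=1/3$, with $n\to\infty$ followed by $c\to\infty$. In that limit TBK obtain the variance $\alpha^2/c$, where $\alpha^2=F_0(1-F_0)/g$. With their notation $\beta=f_0/2$, part (ii) says that the best guaranteed improvement replaces this variance by
$$\frac{\alpha^2}{c}\Big(1-\frac{\pi^2\alpha^2}{3\beta^2c^3}\Big),$$
on average over the design and up to $o(c^{-4})$.

**Remark 3.6.** The averaging is essential. Let $t_l$ stay away from $0$ and $1$. Fix $F_i=\min\{F_0(t_i),F_0(t_l)-r_n/2\}$ for $i<l$ and $F_i=\max\{F_0(t_i),F_0(t_l)+r_n/2\}$ for $i>l$. Give $F_l$ a squared-sine density on the interval in between. Lemma A.1 then bounds the saving that can be guaranteed in coordinate $l$ by $O(N^{-1}r_n^{-2})=o(\varepsilon^2)$. So at one prespecified point, no improvement of the order in (ii) can be guaranteed.

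### 3.3. Least favorable priors

The following is our main result.

**Theorem 3.7.** *Assume (A). In either problem, let $Q_n$ be any sequence of priors that is least favorable to second order, and let $F\sim Q_n$.*

(i) *We have*
$$E\int_0^1\Big\{\frac{F_{\lceil Kt\rceil}-1/2}{\theta}-h(t)\Big\}^2dt\to0 .$$
*In particular, in the global problem with $g\equiv1$, the empirical distribution of the numbers $(2F_i-1)/\sqrt\varepsilon$ converges in probability to the semicircle law.*

(ii) *Fix $0<t'<t''<1$, and let $\iota$ be uniform on $\{i:t'<t_i\le t''\}$, independently of $F$. Then the sequence*
$$\Big(\frac{K(F_{\iota+k}-F_{\iota+k-1})}{\theta\,h'(t_\iota)}\Big)_{k\in\mathbb Z}$$
*converges in finite-dimensional distributions to the sine gap law.*

In the local problem, (i) is automatic and the increments in (ii) are divided by $f_0(t_\iota)/K$.

The priors may be discrete, so they need not have finite Fisher information. The proof shows that any limit of their increments does, because otherwise some local correction of $\bar Z$ would save more than Theorem 3.3 permits. It then applies the following characterization.

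**Proposition 3.8.** *Let $(s_k)_{k\in\mathbb Z}$ be a stationary sequence of nonnegative random variables with $Es_1\le1$, and put $z_k=s_1+\dots+s_k$. Suppose that*
$$-E\,(\operatorname{div}v+|v|^2)(z_1,\dots,z_m)\le m\pi^2/3 \tag{3.1}$$
*for every $m\ge1$ and every $v\in C_c^\infty(\mathbb R^m;\mathbb R^m)$. Then $(s_k)$ has the sine gap law.*

Condition (3.1) says that the trace of the Fisher information of $(z_1,\dots,z_m)$, defined variationally as in Huber (1964), is at most $4\pi^2m/3$.

### 3.4. A brief discussion of related results

The closest work is that of Korányi and MacGibbon (2002). They consider a normal mean in the intersection of a ball with a chamber of a finite reflection group, and let the radius grow in fixed dimension. Following Levit (1980) and Bickel (1981), they obtain the second-order risk, an estimator and an asymptotically least favorable prior from the principal Dirichlet eigenfunction. We use the same connection on blocks of the grid. Braess and Dette (2004) give first-order results for constrained binomial probabilities. Sudijono, Dobriban and Tchetgen Tchetgen (2026) use the van Trees inequality in a second-order problem from experimental design where, as here, the variance is not constant.

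In fixed dimension, a gap between the first two eigenvalues forces a nearly optimal function to be close to the eigenfunction. That argument is unavailable for Theorem 3.7. In the global problem the relevant gap is of order $\varepsilon$, whereas the Bayes risk is known only to within $o(K\varepsilon)$. Proposition 3.8 takes its place.

The proof of that proposition borrows two classical ideas from mathematical physics. Girardeau (1960) related ordered particles on a line to free fermions. A fermionic state whose two-point function is a projection is determined by that projection; see Powers and Størmer (1970) for the theory of such states. We prove the asymptotic form of this fact that we need.

## 4. An estimator that attains the bounds

Fix an integer $m\ge2$ and $\eta\in(0,1]$, and put $\tau=\eta\theta/K$. Let $k_j=1+jm$ for $0\le j\le J=\lfloor(K-1)/m\rfloor$. Block $j$ runs from $k_{j-1}$ to $k_j$. At the indices $k_j$, and beyond $k_J$, set $T_i=\bar Z_i$.

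In a block starting at $k=k_{j-1}$, first widen the observed gaps by putting
$$y_0=0,\qquad y_r=y_{r-1}+\max\{\bar Z_{k+r}-\bar Z_{k+r-1}+\tau,\ \tau/2\},\qquad L=y_m .$$
For $1\le r\le m-1$, define
$$V_{k+r}=\frac\pi L\cot\frac{\pi y_r}L+\frac{\pi}{2L}\sum_{\substack{1\le l\le m-1\\ l\ne r}}\Big\{\cot\frac{\pi(y_r-y_l)}{2L}+\cot\frac{\pi(y_r+y_l)}{2L}\Big\}, \tag{4.1}$$
and for these indices set
$$T_i=\bar Z_i+\frac{2w(\bar Z_i)}{N_i}\,V_i . \tag{4.2}$$
Call the resulting estimator $T^{m,\eta}$.

**Theorem 4.1.** *Under (A), in either problem,*
$$\liminf_{n\to\infty}S(T^{m,\eta})/S^*\ge1-C(m^{-1}+\eta),$$
*where $C$ depends only on $g$ and, in the local problem, on $F_0$.*

**Remark 4.2.** The estimator requires no knowledge of $\gamma$, $g$, $F_0$ or $r_n$. Projecting it onto $\Theta$ in the weighted norm makes it monotone and cannot increase its loss. Formula (4.2) is a binomial version of the gradient estimators of Stein (1981). The singular part of (4.1) is the repulsion $\sum_l(y_r-y_l)^{-1}$ that drives the Brownian motion of eigenvalues in Dyson (1962).

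## 5. Concluding discussion

On sparse grids the NPMLE is minimax to first order, and Theorem 3.3 gives the exact amount by which it can be improved at second order. In the global problem the relative saving is of order $\hat c^{-3/2}$, so it is governed by the same computable quantity that drives TBK's adaptive intervals.

*Smoothness.* Our parameter sets impose no regularity on individual increments, so the bounds measure the value of monotonicity alone. Under a quantitative smoothness assumption on the density of $F$, smoothing can save more.

*Open questions.* We have not found the exact minimax risk at the boundary for fixed $c$. Theorem 3.7(ii) concerns a randomly chosen index, and we make no claim about a prespecified one. For exactly least favorable priors, it would be interesting to know whether the sine limit holds at each interior index, and whether $F_K$ has Tracy–Widom fluctuations in the global problem.

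## Appendix: Proofs

We treat the two problems together. Let $w_0\equiv1/4$ in the global problem and $w_0=w(F_0)$ in the local problem. Define
$$\kappa=\frac{\varepsilon^2}{\theta^2}=\frac{K^2}{N\theta^2},\qquad q=\frac{4w_0^2}{g},\qquad\Gamma=\frac{\pi^2q}{3h'^2},\qquad P=\frac{\pi^2q}{3h'^3}.$$
Under (A), $\kappa\to0$. The functions $\Gamma$ and $P$ extend continuously to $[0,1]$ and are positive on $(0,1)$. For $F\in\mathcal U$, put $x_i=(F_i-1/2)/\theta$ and $x(t)=x_{\lceil Kt\rceil}$. Norms and inner products of $x$ and $h$ are in $L^2[0,1]$.

In the global problem, (2.1) and an integration by parts give
$$\kappa=4\varepsilon,\qquad P=\frac p{16},\qquad\int\Gamma=\frac1{16}\int ph'=\frac{\|h\|^2}{16},\qquad\frac K4-\sum_iw(F_i)=\frac{K\kappa}{16}\|x\|^2. \tag{A.1}$$
Theorem 3.3 therefore asserts that $S^*/(K\kappa)$ tends to $\|h\|^2/8$ in the global problem and to $\int\Gamma$ in the local problem.

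On the simplex $0<y_1<\dots<y_r<L$, let $\psi_{r,L}(y)=\det[\sin(\pi ky_j/L)]_{j,k\le r}$. The ratio $\sin k\phi/\sin\phi$ is a polynomial of degree $k-1$ in $\cos\phi$. By Vandermonde's formula, $\psi_{r,L}$ is therefore a nonzero multiple of
$$\prod_j\sin\frac{\pi y_j}L\prod_{j<l}\sin\frac{\pi(y_l-y_j)}{2L}\sin\frac{\pi(y_l+y_j)}{2L}.$$
It has no zeros inside the simplex and vanishes on the boundary. From the determinant,
$$-\Delta\psi_{r,L}=\frac{\pi^2}{L^2}\Big(\sum_{k\le r}k^2\Big)\psi_{r,L}. \tag{A.2}$$
We write $b_m=3m^{-3}\sum_{k<m}k^2=(1-\frac1m)(1-\frac1{2m})$.

The first lemma is a form of the van Trees inequality [Gill and Levit (1995)].

**Lemma A.1.** *Let $F$ have a locally Lipschitz prior density $\rho$ on $(0,1)^K$. Suppose that $w(F_i)\rho(F)\to0$ as $F_i\to0$ or $1$, and that $A_i=\partial_i\{w(F_i)\rho\}/\rho$ is square integrable under the prior. Then for every estimator $T$ and every real $\lambda$,*
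$$E(T_i-F_i)^2\ge(2\lambda-N_i\lambda^2)Ew(F_i)-\lambda^2EA_i^2 .$$

*Proof.* Let $\mathcal L$ be the likelihood, and put
$$Y=\frac{\partial_i\{w(F_i)\rho\mathcal L\}}{\rho\mathcal L}=Z_i-N_iF_i+A_i .$$
Integration by parts in $F_i$ gives $E(T_i-F_i)Y=Ew(F_i)$. Also $EY^2=N_iEw(F_i)+EA_i^2$. Now expand $E(T_i-F_i-\lambda Y)^2\ge0$. ∎

**Proof of Theorem 3.1.** Put $M=\sqrt{N+K^2-1}$ and $\ell=(K+M-1)/2$, so that $\ell>K-1$. Write $F_i=(1+\tanh v_i)/2$. Then $4w(F_i)=\operatorname{sech}^2v_i$ and $dF_i/dv_i=2w(F_i)$. Give $v$ the density $\phi^2$, where
$$\phi(v)=\text{const}\cdot\prod_i\cosh^{-\ell}v_i\prod_{i<j}(\sinh v_j-\sinh v_i)$$
on $v_1<\dots<v_K$, and $\phi=0$ elsewhere. Since $\ell>K-1$, this function and its derivatives decay exponentially. Lemma A.1 applies, with $A_i=\partial_{v_i}\phi/\phi$.

Choose
$$\lambda=\frac2{N+4\ell(\ell+1)}=\frac1{M(M+K)},$$
so that $2\lambda-N\lambda^2=4\ell(\ell+1)\lambda^2$. Summing over $i$ and using Green's formula, we get
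$$\sum_iE(T_i-F_i)^2\ge\lambda^2\int\phi\sum_i\mathcal H_i\phi .$$
Here $\mathcal H=\partial_v^2+\ell(\ell+1)\operatorname{sech}^2v$ is the classical Pöschl–Teller operator, and $\mathcal H_i$ acts on $v_i$.

For a polynomial $u$, direct differentiation with $s=\sinh v$ gives
$$\mathcal H\{u(s)\cosh^{-\ell}v\}=\{(1+s^2)u''+(1-2\ell)su'+\ell^2u\}\cosh^{-\ell}v .$$
Thus $\mathcal H$ acts triangularly on the functions $s^j\cosh^{-\ell}v$, $0\le j<K$, with diagonal entries $(\ell-j)^2$. On its support, $\phi$ is a multiple of the determinant formed from these functions. Hence $\sum_i\mathcal H_i\phi=\sum_{j<K}(\ell-j)^2\phi$.

The numbers $\ell-j$ have mean $M/2$, so this eigenvalue is at least $KM^2/4$. The Bayes risk is therefore at least $N\lambda^2KM^2/4=n/\{4(K+M)^2\}$. The second inequality follows from $M\le\sqrt{N+K^2}$. ∎

**Lemma A.2.** *Assume (A). Fix $m$, and let $\tau$ lie between two fixed positive multiples of $\theta/K$. Let $V_i$ be a function of $m+1$ consecutive coordinates, including the $i$th. Suppose that $V_i$ is bounded by $C/\tau$ and has Lipschitz constant at most $C/\tau^2$. Suppose also that its second derivatives are bounded by $C/\tau^3$ at sup-distance less than $\tau/4$ from $\Theta$. Define $T_i$ by (4.2), with $V_i$ evaluated at $\bar Z$. Then*
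$$w(F_i)-N_iE_F(T_i-F_i)^2=-\frac{q(u)}N(\partial_iV_i+V_i^2)(F)+o(\kappa)(1+x_i^2),$$
*uniformly in $i$, in $F\in\mathcal U$, and in $u\in[0,1]$ with $|u-t_i|\le m/K$.*

*Proof.* Let $U(y)=w(y_i)V_i(y)$, and let $\delta$ be the restriction of $\bar Z-F$ to the $m+1$ coordinates. Then
$$|U(\bar Z)-U(F)-\nabla U(F)\cdot\delta|\le C'|\delta|^2\tau^{-3},\qquad|U(\bar Z)^2-U(F)^2|\le C'|\delta|\tau^{-3}.$$
The first bound follows from Taylor's theorem when $|\delta|<\tau/4$, and from the Lipschitz bound otherwise.

The coordinates of $\delta$ are independent and centered, and $E|\delta|^3=O(N^{-3/2})$. Therefore
$$\begin{aligned}
N_iE_F(T_i-F_i)^2-w(F_i)&=4E\{\delta_iU(\bar Z)\}+\frac4{N_i}EU(\bar Z)^2\\
&=\frac{4w(F_i)^2}{N_i}(\partial_iV_i+V_i^2)(F)+O(N^{-1}\tau^{-1}+N^{-3/2}\tau^{-3}).
\end{aligned}$$
Since $N^{-1}\tau^{-2}\asymp\kappa$, the remainder is $O(\kappa\tau+\kappa^{3/2})=o(\kappa)$.

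By (A2), replacing $4w(F_i)^2/N_i$ by $q(u)/N$ costs $O(\kappa)\{o(1)+|w(F_i)-w_0(t_i)|\}$. The last difference equals $\theta^2x_i^2$ in the global problem, and is at most $r_n$ in the local problem. ∎

**Proof of Theorems 3.3 and 4.1.**

*Step 1: no estimator saves more.* Fix $m$. Choose $0=l_0<l_1<\dots<l_I=K$ with $m_j=l_j-l_{j-1}\in[m,2m)$. Put $H=1/2+\theta h$ and $L_j=H(t_{l_j})-H(t_{l_{j-1}})$. Independently for each $j$, give the vector
$$\big(F_i-H(t_{l_{j-1}})\big)_{l_{j-1}<i\le l_j}$$
the density proportional to $\psi_{m_j,L_j}^2$. For large $n$ this prior $Q$ is supported in $\mathcal U$, and $x\to h$ uniformly on its support. In the local problem this uses $Kr_n\to\infty$.

Let $\rho$ be the density of $Q$. By (A.2) and Jensen's inequality,
$$\sum_{l_{j-1}<i\le l_j}E(\partial_i\log\rho)^2=\frac{4\pi^2}{L_j^2}\sum_{k\le m_j}k^2\le\frac{4\pi^2}3\Big(1+\frac1m\Big)^2\frac{K^3}{\theta^2}\int_{t_{l_{j-1}}}^{t_{l_j}}\frac{dt}{h'(t)^2}.$$
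We have $|A_i|\le1+w(F_i)|\partial_i\log\rho|$ and $\sum_iN_i^{-1}=o(K\kappa)$. Also $4w(F_i)^2/N_i=\{q(t_i)+o(1)\}/N$, uniformly on the support. Lemma A.1 with $\lambda=1/N_i$, followed by Minkowski's inequality, gives for every $T$
$$\int\Big\{\sum_iw(F_i)-R(T,F)\Big\}dQ\le\sum_i\frac{EA_i^2}{N_i}\le K\kappa\Big\{\Big(1+\frac1m\Big)^2\int\Gamma+o(1)\Big\}.$$
Let $n\to\infty$ and then $m\to\infty$. In the local problem this gives $\limsup S^*/(K\kappa)\le\int\Gamma$. In the global problem, by (A.1), it gives $\limsup S^*/(K\kappa)\le\|h\|^2/8$.

*Step 2: the saving of $T=T^{m,\eta}$ on a set of blocks.* By the product formula for $\psi$, the expression (4.1) equals $\partial_r\log|\psi_{m-1,L}|(y)$.

We check the hypotheses of Lemma A.2. Each term of (4.1) has the form
$$\pm\frac\pi{X+Y}\cot\frac{\pi X}{X+Y},$$
where $X$ and $Y$ are nonzero linear forms in the widened gaps with coefficients in $\{0,1,2\}$. In particular $X,Y\ge\tau/2$. The function $\pi\cot\pi t-1/t+1/(1-t)$ is smooth on $[0,1]$. So the derivatives of order $k$ of each term, with respect to the widened gaps, are $O(\tau^{-k-1})$. The widened gaps are Lipschitz in $\bar Z$, and they are affine at sup-distance less than $\tau/4$ from $\Theta$. Thus the lemma applies.

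In the affine region, $L$ depends only on the two end coordinates of the block. At $F$, in block $j$,
$$L=\frac{m\theta}K(d_j+\eta),\qquad\text{where }d_j=\frac Km(x_{k_j}-x_{k_{j-1}}).$$
By (A.2), the sum of $\partial_iV_i+V_i^2$ over the interior of the block is $-b_m\pi^2m^3/(3L^2)$. Let $u_j$ minimize $P$ on $[t_{k_{j-1}},t_{k_j}]$. For any set $\mathcal J$ of blocks, uniformly in $F\in\mathcal U$,
$$\frac1{K\kappa}\sum_{j\in\mathcal J}\ \sum_{k_{j-1}<i<k_j}\{w(F_i)-N_iE_F(T_i-F_i)^2\}=W_{\mathcal J}+o(1)(1+\|x\|^2), \tag{A.3}$$
where
$$W_{\mathcal J}=b_m\sum_{j\in\mathcal J}\frac mK\,\frac{\pi^2q(u_j)}{3(d_j+\eta)^2}\ \ge0 .$$

The tangent line at $y=h'$ gives $\pi^2q/(3y^2)\ge3\Gamma-2Py$ for all $y>0$. So if $\mathcal J$ consists of the blocks inside a fixed interval $[t',t'']\subset[0,1]$, then
$$W_{\mathcal J}\ge b_m\Big\{3\int_{t'}^{t''}\Gamma-2\sum_{j\in\mathcal J}P(u_j)(x_{k_j}-x_{k_{j-1}})\Big\}-C\eta-o(1). \tag{A.4}$$

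*Step 3: summing over all blocks.* Take $[t',t'']=[0,1]$. The coordinates omitted from (A.3) have $T_i=\bar Z_i$ and contribute zero.

In the local problem, $x$ is monotone and tends to $h$ uniformly along any sequence of points of $\mathcal U$. The sum in (A.4) therefore tends to $\int P\,dh=\int\Gamma$, uniformly on $\mathcal U$. Hence
$$S(T)/(K\kappa)\ge b_m\int\Gamma-C\eta-o(1).$$

In the global problem, $P(0)=P(1)=0$ and $P'=-h/16$. By the choice of $u_j$ and summation by parts,
$$0\le\sum_jP(u_j)(x_{k_j}-x_{k_{j-1}})\le\sum_{i<K}P(t_i)(x_{i+1}-x_i)=\frac{\langle x,h\rangle}{16}.$$
Combining this with (A.1), (A.3) and (A.4), and completing the square, we obtain uniformly on $\Theta$
$$\frac{K/4-R(T,F)}{K\kappa}\ge\frac{\|h\|^2}8+\frac{1-o(1)}{16}\|x-h\|^2-C\Big(\frac1m+\eta\Big)-o(1). \tag{A.5}$$
Since $m$ and $\eta$ are arbitrary, these bounds and Step 1 prove both theorems. ∎

**Proof of Proposition 3.4.** Let $N_-=\min_iN_i$, so that $N_-\asymp N$. Suppose that all increments of $F$ are at least $d$, where $N_-d^2\ge1$. By the max–min formula for isotonic regression, $\hat F_i\ne\bar Z_i$ only if $\bar Z_i$ is out of order with some $\bar Z_j$. Hoeffding's inequality gives
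$$\Pr(\hat F_i\ne\bar Z_i)\le\sum_{j\ne i}2e^{-N_-d^2(i-j)^2/2}\le Ce^{-N_-d^2/2}.$$
Since $EN_i^2(\bar Z_i-F_i)^4\le C$, the Cauchy–Schwarz inequality yields
$$R(\bar Z,F)-R(\hat F,F)\le CKe^{-N_-d^2/4}.$$
For the local claim, take $F=F_0$ and $d=\min f_0/K$. For the global claim, take $F_i=1/2+(i-K/2)d$ with $d^2=8\log(1/\varepsilon)/N_-$. This point lies in $\Theta$ for large $n$, and $\sum_iw(F_i)\ge(K/4)(1-K^2d^2)$. ∎

**Proof of Theorem 3.7.** Expectations now include $F\sim Q_n$.

*Step 1: the profile.* In the local problem, (i) is immediate. In the global problem, integrate (A.5) against $Q_n$. The left side becomes at most $\bar S(Q_n)/(K\kappa)$, which tends to $\|h\|^2/8$. So $\limsup E\|x-h\|^2\le16C(1/m+\eta)$ for all $m$ and $\eta$. This proves (i).

Since $x$ is monotone and $h$ is continuous, it follows that $x\to h$ in probability, uniformly on compact subsets of $(0,1)$.

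*Step 2: where the saving occurs.* Let $T^*$ be the posterior mean, and put
$$D_i=Ew(F_i)-N_iE(T_i^*-F_i)^2 .$$
The posterior mean is optimal in each coordinate separately, so
$$D_i\ge Ew(F_i)-N_iE(T_i-F_i)^2\quad\text{for every estimator }T. \tag{A.6}$$
Taking $T=\bar Z$ shows that $D_i\ge0$. By the hypothesis on $Q_n$, together with (i) and (A.1), $\sum_iD_i/(K\kappa)\to\int_0^1\Gamma$ in both problems.

Apply (A.6), (A.3) and (A.4) on a compact subinterval of $(0,1)$. By Step 1, the sum in (A.4) converges in probability to the integral of $\Gamma$ over that interval. Since $W_{\mathcal J}\ge0$, Fatou's lemma applies. Letting $m\to\infty$ and $\eta\to0$, we find that the measure
$$\mu_n=\frac1{K\kappa}\sum_iD_i\,\delta_{t_i}$$
asymptotically gives each such interval at least its mass under $\Gamma(t)\,dt$. The total masses converge, so
$$\mu_n\to\Gamma(t)\,dt\quad\text{weakly on }[0,1]. \tag{A.7}$$

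*Step 3: limit points of the increments.* Let $s^{(n)}_k$ denote the terms of the sequence in (ii). By Step 1, for each fixed $k$,
$$E(s_k^{(n)}\mid F)\to\frac1{t''-t'}\int_{t'}^{t''}\frac{dh}{h'}=1\quad\text{in probability}.$$
So the sequences are tight, and every limit point $(s_k)$ has $Es_k\le1$.

Replacing $\iota$ by $\iota+1$ changes its law by $o(1)$ in total variation, and changes $h'(t_\iota)$ by a factor $1+o(1)$. Hence every limit point is stationary.

*Step 4: the information bound.* Fix $m$ and $v\in C_c^\infty(\mathbb R^m;\mathbb R^m)$. For $i$ in the range of $\iota$, let $\tau_i=\theta h'(t_i)/K$, and define
$$V_{i+k}(y)=\frac1{\tau_i}\,v_k\Big(\frac{y_{i+1}-y_i}{\tau_i},\dots,\frac{y_{i+m}-y_i}{\tau_i}\Big),\qquad1\le k\le m .$$
These functions satisfy the hypotheses of Lemma A.2, uniformly in $i$. We may use a different estimator in (A.6) for each $i$. Put $z^{(n)}_k=s_1^{(n)}+\dots+s_k^{(n)}$. Since $q(t_i)/(N\tau_i^2)=3\kappa\Gamma(t_i)/\pi^2$, we obtain
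$$\sum_{k=1}^m\frac{D_{i+k}}{\kappa\Gamma(t_i)}\ge-\frac3{\pi^2}E\big\{(\operatorname{div}v+|v|^2)(z_1^{(n)},\dots,z_m^{(n)})\mid\iota=i\big\}-o(1)\sum_{k=1}^m(1+Ex_{i+k}^2).$$

Average over $i$. The left side tends to $m$ by (A.7). The error term tends to zero because $E\|x\|^2$ is bounded. The function $\operatorname{div}v+|v|^2$ is bounded and continuous, so every limit point satisfies (3.1). Proposition 3.8 now gives (ii). ∎

**Proof of Proposition 3.8.**

*Step 1: an antisymmetric square root.* Fix $m$. Applying (3.1) to translates of $v$ shows that it still holds after independent $N(0,\delta I)$ noise is added to $(z_1,\dots,z_m)$. Let $\varphi_\delta^2$ be the resulting smooth positive density.

Take $v=\chi\nabla\log\varphi_\delta$, where $\chi$ is a smooth, compactly supported cutoff with $0\le\chi\le1$. Then (3.1) reads $\int(2\chi-\chi^2)|\nabla\varphi_\delta|^2\le m\pi^2/3$. Hence $\|\nabla\varphi_\delta\|^2\le m\pi^2/3$. By Rellich's theorem and tightness, $\varphi_\delta$ converges in $L^2$ along a sequence $\delta\to0$. So $(z_1,\dots,z_m)$ has a density $\varphi^2$, with
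$$\varphi\in H^1(\mathbb R^m),\qquad\|\nabla\varphi\|^2\le m\pi^2/3 .$$
In particular, every $s_k$ is positive almost surely.

Both $\varphi$ and its gradient vanish almost everywhere outside $\{0<z_1<\dots<z_m\}$. Let $\Psi$ be $(m!)^{-1/2}$ times the signed sum of $\varphi$ over all permutations of its arguments. The terms have essentially disjoint supports. Thus $\Psi$ is antisymmetric, $\|\Psi\|=1$, and $\|\partial_1\Psi\|^2=\|\nabla\varphi\|^2/m\le\pi^2/3$. The density $\Psi^2$ is that of $z_1,\dots,z_m$ listed in random order.

*Step 2: the points fill $[0,m]$.* Let $m\ge2$. For almost every $L$, the antisymmetrization of $\varphi(\cdot,L)$ lies in $H_0^1((0,L)^{m-1})$. Its sine expansion involves only distinct frequencies, so its Rayleigh quotient is at least $\pi^2L^{-2}\sum_{k<m}k^2$. Integrating over $L$, and writing $Y=z_m/m$, we get $EY^{-2}\le1/b_m$. Since $EY\le1$,
$$E\,\frac{(Y-1)^2(2Y+1)}{Y^2}=E(Y^{-2}+2Y-3)\le\frac1{b_m}-1\to0 .$$
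It follows that, as $m\to\infty$,
$$E|z_m/m-1|\to0,\qquad E\,\#\{k\le m:z_k>m\}=o(m), \tag{A.8}$$
and that $Es_1=1$.

*Step 3: the two-point function.* For $f\in L^2(\mathbb R;\mathbb C)$, define an operator $a(f)$ on the direct sum, over $r\ge0$, of the spaces of antisymmetric $L^2$ functions of $r$ variables:
$$(a(f)\Phi)(y_2,\dots,y_r)=\sqrt r\int\overline{f(y_1)}\,\Phi(y_1,\dots,y_r)\,dy_1 .$$
Let $a^*(f)$ be its adjoint. We use the following standard facts [Bratteli and Robinson (1997), Section 5.2]:
$$\|a(f)\|=\|f\|,\qquad a(f)a(\chi)+a(\chi)a(f)=0,\qquad a(\chi)a^*(f)+a^*(f)a(\chi)=\langle\chi,f\rangle .$$
For an orthonormal family $(e_k)$, the operators $a^*(e_k)a(e_k)$ are commuting projections. If the family is a basis of $L^2(A)$, their sum is multiplication by the number of coordinates lying in $A$.

Put $\Psi^u(y)=\Psi(y_1+u,\dots,y_m+u)$, and define
$$\omega_m(X)=\frac1m\int_0^m\langle\Psi^u,X\Psi^u\rangle\,du .$$
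We claim that
$$\omega_m(a^*(f)a(f))\to\|\Pi f\|^2\qquad\text{for every }f\in L^2. \tag{A.9}$$

Write $\hat f(\zeta)=\int f(y)e^{-i\zeta y}dy$. Let $\nu_m$ be the probability measure with density $(2\pi)^{-1}\int|\hat\Psi(\zeta,y')|^2dy'$, where the transform is taken in the first variable. Its second moment is $\|\partial_1\Psi\|^2\le\pi^2/3$. By Plancherel's theorem,
$$\frac1m\int_{\mathbb R}\|a(f)\Psi^u\|^2du=\int|\hat f|^2d\nu_m .$$

Suppose that $f$ is supported in $[-R,R]$. Then
$$\|a(f)\Psi^u\|^2\le\|f\|^2\min\big\{1,\ E\,\#\{k\le m:|z_k-u|\le R\}\big\}.$$
So the values $u\notin[0,m]$ contribute at most $2R\|f\|^2m^{-1}(1+E\,\#\{k\le m:z_k>m\})$ to the preceding identity. This tends to zero by (A.8). Hence
$$\int|\hat f|^2d\nu_m=\omega_m(a^*(f)a(f))+o(1)\le\|f\|^2+o(1). \tag{A.10}$$

The measures $\nu_m$ are tight. Let $\nu$ be a limit point. Taking $f(y)=R^{-1/2}e^{i\zeta_0y}1_{[0,R]}(y)$ in (A.10) shows that the convolution of $\nu$ with every Fejér kernel is at most $1/(2\pi)$. So $\nu$ has a density bounded by $1/(2\pi)$.

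Among probability densities with this bound, the uniform density on $[-\pi,\pi]$ is the unique minimizer of the second moment, and the minimum is $\pi^2/3$. Therefore $\nu$ is this uniform law. Now (A.10) gives (A.9) for compactly supported $f$. The general case follows from $\|a(f)\|=\|f\|$.

*Step 4: all correlations.* By (A.9) and the anticommutation relation,
$$\omega_m\big(a^*(f-\Pi f)\,a(f-\Pi f)\big)\to0,\qquad\omega_m\big(a(\Pi f)\,a^*(\Pi f)\big)\to0 .$$
The Cauchy–Schwarz inequality then gives, for every bounded operator $X$,
$$\omega_m\big(a^*(f-\Pi f)X\big)\to0,\qquad\omega_m\big(Xa^*(\Pi f)\big)\to0 .$$
We deduce by induction on $r$ that
$$\omega_m\big(a^*(f_1)\cdots a^*(f_r)\,a(\chi_r)\cdots a(\chi_1)\big)\to\det[\langle\chi_j,\Pi f_k\rangle]_{j,k\le r}. \tag{A.11}$$
Indeed, we may replace $f_1$ by $\Pi f_1$ and anticommute $a^*(\Pi f_1)$ to the right end, where it contributes $o(1)$. Passing $a(\chi_j)$ produces $(-1)^{j+1}\langle\chi_j,\Pi f_1\rangle$ times a product of the same form with $r-1$ pairs. In the limit this is the expansion of the determinant along its first column.

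Take $A_j$ and $\lambda_j$ as in (2.2). Let $(e_{jk})_{k\ge1}$ be an orthonormal basis of $L^2(A_j)$, and put $n_{jk}=a^*(e_{jk})a(e_{jk})$. Expanding the product and using (A.11), we see that
$$\omega_m\Big(\prod_j\prod_{k\le L}(1-\lambda_jn_{jk})\Big)$$
converges to the determinant of the compression of $I-\sqrt\lambda\,\Pi\sqrt\lambda$ to the span of these $e_{jk}$. As $L\to\infty$, this determinant tends to the right side of (2.2), because $\sqrt\lambda\,\Pi\sqrt\lambda$ is of trace class.

The omitted factors change the expectation by at most $\sum_j\sum_{k>L}\omega_m(n_{jk})$. Moreover,
$$\sum_k\omega_m(n_{jk})=\frac1m\int_0^mE\,\#\{l\le m:z_l-u\in A_j\}\,du\le|A_j|=\sum_k\|\Pi e_{jk}\|^2 .$$
By (A.9), the upper limit of the truncation error as $m\to\infty$ is therefore at most $\sum_j\sum_{k>L}\|\Pi e_{jk}\|^2$. This tends to zero as $L\to\infty$.

Consequently, with $\Phi(\xi)=\prod_j(1-\lambda_j)^{\xi(A_j)}$,
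$$\frac1m\int_0^mE\,\Phi(\{z_1-u,\dots,z_m-u\})\,du\to\det(I-\sqrt\lambda\,\Pi\sqrt\lambda). \tag{A.12}$$

*Step 5: back to the gaps.* Let $\xi_0$ be the doubly infinite configuration with a point at $0$ and gaps $(s_k)$. It is locally finite, because the gaps are stationary and positive. By (A.8), the left side of (A.12) differs by $o(1)$ from
$$\frac1mE\int_0^{z_m}\Phi(\xi_0-u)\,du=E\int_0^{s_1}\Phi(\xi_0-u)\,du,$$
where the equality uses stationarity.

Since $Es_1=1$, the last expression, viewed as a functional of $\Phi$, defines the law of a point process. By (A.12) and (2.2), it is the sine process. By the Palm inversion formula [Daley and Vere-Jones (2008), Section 13.3], the same representation of the sine process holds when $(s_k)$ has the sine gap law.

This representation determines the law of $(s_k)$. To see this, number the gaps of a configuration so that the first covers the origin, and take $\Phi$ to be any nonnegative function of the gap sequence divided by the first gap. Hence $(s_k)$ has the sine gap law. ∎
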